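# Wasserstein GANs beyond mixing: dimension-free minimax rates with applications to time series forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haas and Richter bounded the excess Bayes risk of Wasserstein GANs by $n^{-\beta/(2\beta+d_g)}\log^{3/2}n$ plus a term that grows with the critic. Their bound concerns a network distance, fixed dimensions and absolutely regular data. For their generator classes, we attain the same power of $n$ in the true conditional Wasserstein distance, uniformly in the dimension of the observations, and without a mixing assumption. Our dependence condition holds for every stationary Markov model and also admits long memory. For encoder-decoder generators the rates are minimax optimal, exactly in bounded dimension and up to one logarithm otherwise. Under misspecification we obtain an oracle inequality with factor $2+\varepsilon$, and no factor below $2$ is possible. In the unconditional case, we improve the bound for the original estimator and extend it to non-mixing data. We also attain the known minimax exponent uniformly in the ambient dimension.

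## 1 Introduction

A Wasserstein generative adversarial network (WGAN, cf. [5]) learns the law of an observation $X\in[0,1]^d$ as the law of $g(Z)$, where $Z$ is latent noise. The generator $g$ is trained against Lipschitz critics. A conditional generator $g(Z,Y)$ also receives a covariate $Y$. If $Y$ is the recent past of a time series, it produces a distributional forecast.

Haas and Richter [15, Theorems 3.4 and 4.3] analyzed both versions for $\beta$-smooth generators of intrinsic dimension $d_g$. With $n$ observations and $n$ latent samples, they proved
$$
\mathbb E R_n(\hat g_n)\lesssim\Big(\frac{s_fL_f\log(s_fL_f)}{n}\Big)^{1/2}+n^{-\frac{\beta}{2\beta+d_g}}\log^{3/2}n. \tag{1.1}
$$
Here $R_n$ is the excess risk in the distance induced by critic networks with $s_f$ parameters and $L_f$ layers. The $\beta$-mixing coefficients must be $O(k^{-\alpha})$ with $\alpha>1$, and the constant depends on all dimensions. Our aim is to remove the restrictions on the distance, the dependence and the dimension.

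Later work has strengthened the distance. For independent data without covariates, Chae [11] obtained the second term of (1.1), up to logarithms, in the 1-Wasserstein distance. He also proved a lower bound with exponent $\beta/(2\beta+d_g-2)$. Stéphanovitch, Aamari and Levrard [23] attained this exponent when the latent dimension equals $d_g$. The constants in both papers depend on $d$. Rates free of the ambient dimension are known for diffusion models on regular manifolds [6]. Conditional Wasserstein rates are studied in [21, 24], to our knowledge for independent samples in fixed dimension. For dependent data, GAN theory has relied on $\beta$-mixing [19] or on concentration inequalities for chaotic systems [18].

We obtain the following results.

1. We bound the conditional Wasserstein risk under a condition that is weaker than that of [15] and does not require the covariates to mix (Theorem 4.1).
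2. This bound is uniform in $d$. For encoder-decoder generators, the latent and covariate dimensions enter only logarithmically.
3. We prove matching lower bounds, also under long memory, and identify $2$ as the critical oracle factor (Theorem 4.3).
4. For the unconditional estimator of [15], we extend (1.1) to non-mixing processes and reduce its first term polynomially (Theorem 3.1). A modified estimator attains the exponent of [23] uniformly in $d$ (Theorem 3.2).

The main construction solves one Wasserstein game for each forecast. Its solution is a Wasserstein median [9] of candidate generators, and its critics update exponential weights [10] on the candidates. Several ideas come from earlier work:

- Choosing the forecast so that the weighted gain is nonpositive is the principle of Blackwell approachability, cf. [10].
- Stability and delay of online algorithms were used for dependent data in [3, 1].
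- Averaging over starting times is taken from [16], which treats finite Markov chains under Kullback–Leibler loss.
- Random projections were applied to critics in [20] and to barycenters in [17].
- Critics attached to pairs of candidates go back to [27] and appear in [11, 23].
- The optimal factor $2$ for total variation and independent data is due to [8, 7].

Section 2 introduces the estimators. Sections 3 and 4 treat the unconditional and the conditional case, Section 5 treats forecasting, and Section 6 concludes. The proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm and $W_1$ for the 1-Wasserstein distance. We set
$$
\bar W:=d^{-1/2}W_1,\qquad d_n:=d\wedge\log^2n,\qquad n\ge3.
$$
With this normalization the cube has diameter one for every $d$. The image of a measure $\mu$ under a matrix $S$ is $S\mu$, and $\hat{\mathbb P}_n$ is the empirical measure of $X_1,\dots,X_n$.

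## 2 The Wasserstein GAN estimators

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary with values in $[0,1]^d\times[0,1]^{d_Y}$. The unconditional case is $d_Y=0$. The law of $Z$ is known, atomless and supported in $[0,1]^{d_Z}$. Put
$$
P_y:=\mathbb P^{X|Y=y},\qquad P^g_y:=\mathbb P^{g(Z,y)},\qquad \mathcal F_t:=\sigma(X_i,Y_i:i\le t).
$$

### 2.1 Generator classes and risks

Let $\beta,K\ge1$. The class $C^\beta(K)$ consists of the functions on a unit cube with Hölder norm at most $K$. This norm sums the sup-norms of the derivatives of order less than $\beta$ and the Hölder constants, with exponent $\beta+1-\lceil\beta\rceil$, of the highest ones.

**Definition 2.1** (Generator classes of [15]). A generator has the form $g=h\circ e$, where $e$ maps $(z,y)$ into $[0,1]^{d_e}$. Each component of $h:[0,1]^{d_e}\to\mathbb R^d$ lies in $C^\beta(K)$ and depends on at most $d_g$ arguments.

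- In the class $\mathcal G$, we have $e(z,y)=z$ and $d_e=d_Z\ge d_g$.
- In the encoder-decoder class $\mathcal G^c$, we have $d_e=d_g$ and $e=e_1\circ e_0$. The map $e_0$ takes values in $[0,1]^D$, and each of its components lies in $C^\beta(K)$ and depends on at most $d_g$ arguments. The components of $e_1$ lie in $C^{\tilde\beta}(K)$, where $\tilde\beta\ge1\vee(D\beta/d_g)$.

We write $\mathcal G^\circ$ for either class.

Let $\mathcal R(L,\mathbf p,s)$ be the ReLU networks with $L$ hidden layers, widths $\mathbf p$, at most $s$ nonzero parameters, all in $[-1,1]$, and outputs bounded by $F$. Let $\mathcal D$ consist of the 1-Lipschitz members of $\mathcal R(L_f,\mathbf p_f,s_f)$. The distance and the excess Bayes risk of [15] are
$$
W_{1,n}(g)=\sup_{f\in\mathcal D}\{\mathbb Ef(X,Y)-\mathbb Ef(g(Z,Y),Y)\},\qquad R_n(g)=W_{1,n}(g)-\inf_{\mathcal G^\circ}W_{1,n}.
$$
We also use the conditional Wasserstein distance and, for an estimator $\tilde g$ based on $(X_i,Y_i)_{1\le i\le n}$, the forecast risk:
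$$
\mathcal W(g):=\int\bar W(P_y,P_y^g)\,\mathbb P^Y(dy),\qquad \mathrm{FR}_n(\tilde g):=\mathbb E\,\bar W\big(P_{Y_{n+1}},P^{\tilde g}_{Y_{n+1}}\big).
$$
For every critic architecture, conditioning on $Y$ gives
$$
R_n(g)\le W_{1,n}(g)\le\sqrt d\,\mathcal W(g). \tag{2.1}
$$

### 2.2 Dependence

We measure only what the past reveals about $X_k$ once $Y_k$ is known:
$$
\theta(k):=\mathbb E\,\bar W\big(\mathbb P^{X_k|\mathcal F_0,Y_k},P_{Y_k}\big),\qquad k\ge1 .
$$
For $d_Y=0$, this is the $\tau$-coefficient of [14] between the past and one future observation. For $a\in(0,1]$ and $\kappa\ge1$, consider the condition
$$
\Theta(b):=\sum_{k=1}^b\theta(k)\le\kappa b^{1-a}\quad\text{for all }b\in\mathbb N. \tag{D$_a$}
$$
We put $p:=1+1/a$. Summable coefficients correspond to $a=1$ and $p=2$. Let $\beta_{X,Y}(k)$ denote the $\beta$-mixing coefficients of the process.

**Lemma 2.2.** The sequence $\theta(k)$ is nonincreasing, and $\theta(k)\le2\beta_{X,Y}(k)$.

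The assumption of [15] thus implies (D$_1$). The converse fails, as two examples show.

- Let $X_i=G(Z_i,Y_i)$ with $Z_i$ independent of $(\mathcal F_{i-1},Y_i)$. Then $\theta\equiv0$, even if the process is periodic or not ergodic.
- Let $d_Y=0$ and $X_i=(X_{i-1}+B_i)/2$ with independent fair bits $B_i$. Then $\theta(k)\le2^{-k}$, although the process is not strongly mixing [4].

Unless stated otherwise, constants depend only on $\beta,\tilde\beta,d_g,d_e,D,K,\kappa,a$ and the accuracy parameters $\varepsilon,\delta$. They do not depend on $n$, $d$ or $d_Y$. For $\mathcal G^c$ they do not depend on $d_Z$ either.

### 2.3 Projected generators

Put $\|x\|:=|x|/(2K\sqrt d)$ and let $\mathsf W=\bar W/(2K)$ be the associated Wasserstein distance. Observations and generator values lie in $[-K,K]^d$, which has $\|\cdot\|$-diameter one.

A *critic* on $\mathbb R^{d_S}$ is a 1-Lipschitz function with values in $[0,1]$. By duality, critics induce the Wasserstein distance $W_\rho$ for the metric $\rho(u,v)=|u-v|\wedge1$. For a finite set $\mathcal S$ of matrices, $\mathbb E_S$ denotes the average over $S\in\mathcal S$.

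**Lemma 2.3.** Let $\delta\in(0,\frac12]$ and $\eta\in[\frac1n,1]$. There are $d_S\in\mathbb N$, a finite set $\mathcal S\subset\mathbb R^{d_S\times d}$ and a finite set $\mathcal N$ of measurable maps $\gamma:[0,1]^{d_Z+d_Y}\to\mathbb R^{d_S}$ with
$$
1+\log|\mathcal N|\le H:=C\big(d_n\eta^{-d_g/\beta}+\log(1+d_Z+d_Y)\big)
$$
such that the following holds for every $g\in\mathcal G^\circ$.

1. $\mathbb E_S|Sx|\le\|x\|$ for all $x$. Hence $\mathbb E_SW_\rho(S\mu,S\nu)\le\mathsf W(\mu,\nu)$.
2. There are $\gamma_S\in\mathcal N$ with $\mathbb E_S|Sg(z,y)-\gamma_S(z,y)|\le C\eta$ for all $z,y$.
3. There is a finite $\mathcal T\subset[-K,K]^d$ within $\|\cdot\|$-distance $C\eta$ of every value of $g$. For each $x\in\mathbb R^d$, all but a fraction $\eta$ of the matrices satisfy
$$(1-\delta)\|u-v\|\le|S(u-v)|\le2\|u-v\|\quad\text{for all }u,v\in\mathcal T\cup\{x\}.$$
4. For every $y$ and every law $Q$ on $[0,1]^d$,
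$$(1-\delta)\,\mathsf W(Q,P^g_y)\le\mathbb E_SW_\rho(SQ,SP_y^g)+C\eta .$$

### 2.4 The unconditional estimators

Let $Z_1,\dots,Z_{n\mathcal E}$ be independent latent samples, independent of the data. The estimator of [15] is
$$
\hat g_n\in\operatorname*{arg\,min}_{g\in\mathcal R(L_g,\mathbf p_g,s_g)}\ \sup_{f\in\mathcal D}\Big\{\hat{\mathbb P}_nf-\frac1{n\mathcal E}\sum_{j=1}^{n\mathcal E}f(g(Z_j))\Big\}.
$$
For a projected version, let $\mathcal C$ contain one critic attaining $W_\rho(P^\gamma,P^{\gamma'})$ for each pair $\gamma,\gamma'\in\mathcal N$. Put
$$
\mathsf D(\mu,\nu):=\mathbb E_S\max_{f\in\mathcal C}\Big|\int f(Sx)\,(\mu-\nu)(dx)\Big|.
$$
The estimator $\check g_n$ minimizes $\mathsf D(\hat{\mathbb P}_n,P^g)$ over a finite $\eta$-net of $\mathcal G$ in the sup-norm.

### 2.5 The conditional estimator

Let $\pi=(\pi^S)_{S\in\mathcal S}$ be strictly positive probability vectors on $\mathcal N$. For a covariate value $y$, consider the game
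$$
\min_Q\ \max_{(f_{S,\gamma})}\ \mathbb E_S\sum_{\gamma\in\mathcal N}\pi^S(\gamma)\Big\{\int f_{S,\gamma}\,dP^\gamma_y-\int f_{S,\gamma}(Sx)\,Q(dx)\Big\}. \tag{2.2}
$$
Here $Q$ ranges over the laws on $[0,1]^d$, and the $f_{S,\gamma}$ are critics. Both strategy sets are convex and compact, for weak and locally uniform convergence respectively. The payoff is continuous and affine in each strategy, so a saddle point exists by the minimax theorem. The set of saddle points has closed graph as a function of $\pi$ and the laws $P_y^\gamma$. We may therefore fix a measurable selection $(Q(\pi,y),f(\pi,y))$.

Choose a block length $b\le n$. Put $\lambda=\delta/b$ and $[t]=b\lfloor(t-1)/b\rfloor$, and let each $\pi^S_0$ be uniform. For $t=1,\dots,n$, define
$$
\begin{aligned}
(Q_t,f_t)&=\big(Q(\pi_{[t]},Y_t),f(\pi_{[t]},Y_t)\big),\\
r_t^S(\gamma)&=f_{t,S,\gamma}(SX_t)-\int f_{t,S,\gamma}(Sx)\,Q_t(dx),\\
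\pi_t^S(\gamma)&\propto\pi_{t-1}^S(\gamma)\exp\big(\lambda r_t^S(\gamma)\big).
\end{aligned} \tag{2.3}
$$
The kernel $Q(\pi_{[t]},\cdot)$ is a function of the first $t-1$ observations. Let $Q^{(t)}(\cdot)$ be the same function applied to the last $t-1$ observations, those with indices $n+2-t,\dots,n$. Since $\mathbb P^Z$ is atomless, there is a measurable generator $\tilde g_n$ with
$$
P_y^{\tilde g_n}=\frac1n\sum_{t=1}^nQ^{(t)}(y). \tag{2.4}
$$
The parameters $\delta,\eta,b$ are specified in the proofs.

## 3 Theoretical results for the unconditional WGAN

Let $d_Y=0$. The first result keeps the estimator, the risk and the network conditions of [15, Theorem 3.4]. The law of $X$ is arbitrary.

**Theorem 3.1.** Let $\phi_n=(n\mathcal E)^{-2\beta/(2\beta+d_g)}$, $H_f=s_fL_f\log(es_fL_f)$ and $F\ge K$. Assume

- (i) $\log_2(n\mathcal E)\log_2(4d_g\vee4\beta)\le L_g\lesssim\log(n\mathcal E)$,
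- (ii) $\min_{1\le i\le L_g}p_{g,i}\gtrsim n\mathcal E\phi_n$,
- (iii) $s_g\asymp n\mathcal E\phi_n\log(n\mathcal E)$,
- (iv) $L_f\le L_g$ and $s_f\le s_g$.

Under (D$_a$), for every $\zeta\in[0,1/d)$,
$$
\mathbb ER_n(\hat g_n)\lesssim\Big(\frac{H_f^{1-\zeta}}{n}\Big)^{1/p}+\phi_n^{1/2}\log^{3/2}(n\mathcal E).
$$
In this theorem the constant may also depend on $d,F,\zeta$ and the constants in (i)–(iii).

**Remark on dependency.** The choice $a=1$, $\zeta=0$ recovers the expectation bound of [15], with $\sum_k\theta(k)<\infty$ in place of absolute regularity. Every $\zeta>0$ improves it. The gain comes from chaining within the Lipschitz class, as in [23].

**Theorem 3.2.** Let $d_Z\ge3$ and $\mathbb P^X=P^{g^*}$ for some $g^*\in\mathcal G$. Suppose that $\sum_{k\ge1}\beta_X(k)\le\kappa$. Then
$$
\mathbb E\,\bar W(\mathbb P^X,P^{\check g_n})\le C\Big(\frac{d_n}{n}\Big)^{\frac{\beta}{2\beta+d_g-2d_g/d_Z}} .
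$$

**Remark on the convergence rate.** The exponent always exceeds the one in (1.1). For $d_Z=d_g$ it is the minimax exponent for independent data [11, 23], now attained for dependent data and arbitrarily large $d$. The generator need not be injective or nondegenerate. We do not claim optimality for $d_Z>d_g$.

## 4 Theoretical results for the conditional WGAN

### 4.1 Risk bound

Define
$$
\psi_n:=\Big(\frac{d_n}{n}\Big)^{\frac{\beta}{p\beta+d_g}}+\Big(\frac{\log(1+d_Z+d_Y)}{n}\Big)^{1/p}.
$$
The following theorem is our main result.

**Theorem 4.1.** Let $\varepsilon\in(0,1]$. The parameters of $\tilde g_n$ can be chosen so that, for every stationary process satisfying (D$_a$),
$$
\mathrm{FR}_n(\tilde g_n)\le(2+\varepsilon)\inf_{g\in\mathcal G^\circ}\mathcal W(g)+C\psi_n .
$$

**Remark on the risk.** Without mixing, the error must be measured at the covariate that actually occurs. If $Y_i=Y_0$ for all $i$, for instance, the data say nothing about $P_y$ at distant values of $y$. Under the assumption of [15], the integrated risk is controlled as well.

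**Corollary 4.2.** Suppose that $\sum_{k\ge1}\beta_{X,Y}(k)\le\kappa/2$, and take $a=1$. Then the bound of Theorem 4.1 also holds for $\mathbb E\,\mathcal W(\tilde g_n)$. In particular, if $\mathcal W(g^*)=0$ for some $g^*\in\mathcal G^\circ$ and the dimensions are fixed, then
$$
\mathbb ER_n(\tilde g_n)\le\sqrt d\;\mathbb E\,\mathcal W(\tilde g_n)\lesssim n^{-\frac{\beta}{2\beta+d_g}}
$$
for every critic architecture.

In the correctly specified model, both the critic term and the logarithm in (1.1) therefore disappear. Under misspecification, neither Theorem 4.1 nor [15, Theorem 4.3] implies the other. The latter has leading factor one in a weaker distance. The next result shows that this factor is unattainable in the conditional distance.

### 4.2 Lower bounds

**Theorem 4.3.** Let $Z$ be uniform, $d_Y\ge d_g$, $D\ge2$ and $K\ge30$. Let $\tilde g$ be any estimator.

(i) For each $a\in(0,1]$ there is a stationary process satisfying (D$_a$), with $\mathcal W(g^*)=0$ for some $g^*\in\mathcal G^c$, such that
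$$
\mathrm{FR}_n(\tilde g)\ge c\Big\{n^{-\frac{\beta}{p\beta+d_g}}+\Big(1\wedge\frac{\log(2d_Y)}{n}\Big)^{1/p}\Big\}.
$$

(ii) For each $\Lambda\in[0,2)$ there is $c_\Lambda>0$, independent of $n$ and $\tilde g$, such that some i.i.d. process satisfies
$$
\mathrm{FR}_n(\tilde g)\ge\Lambda\inf_{g\in\mathcal G^c}\mathcal W(g)+c_\Lambda .
$$

**Remark on dimensionality.** A generator in $\mathcal G^c$ uses at most $Dd_g$ latent coordinates. For uniform $Z$, symmetry allows us to replace $d_Z$ by $d_Z\wedge Dd_g$ in $\psi_n$. Theorems 4.1 and 4.3 then determine the minimax forecast risk in all dimensions, up to the factor $d_n^{\beta/(p\beta+d_g)}\le\log n$. For bounded $d$ they determine it up to constants.

**Remark on long memory.** The power $1/p=a/(1+a)$ also occurs for $\beta$-mixing empirical processes [13]. The processes in part (i) are themselves absolutely regular, so allowing non-mixing processes does not increase the order of the minimax risk.

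## 5 High-dimensional time series forecasting

Let $A_i\in[0,1]^d$ be any stationary solution of
$$
A_i=g^*(Z_i,A_{i-1},\dots,A_{i-r}),\qquad g^*\in\mathcal G^c,
$$
where $Z_i\sim\mathbb P^Z$ is independent of $(A_j)_{j<i}$. Take $X_i=A_i$ and $Y_i=(A_{i-1},\dots,A_{i-r})$. Then $\theta\equiv0$, and we use $a=1$.

Let $T$ be a statistic with $|T(x)-T(x')|\le|x-x'|/\sqrt d$, such as the cross-sectional mean. For $\alpha\in(0,1)$, let $I_n$ be the interval between the $\frac\alpha2$- and $(1-\frac\alpha2)$-quantiles of $T(\tilde g_n(Z,Y_{n+1}))$, computed with respect to $Z$.

**Corollary 5.1.** We have
$$
\mathbb E\,\bar W\big(\mathbb P^{A_{n+1}|\mathcal F_n},P^{\tilde g_n}_{Y_{n+1}}\big)\le C\psi_n\le C\Big\{n^{-\frac{\beta}{2\beta+d_g}}\log n+\Big(\frac{\log(1+d_Z+dr)}{n}\Big)^{1/2}\Big\}.
$$
If $T(A_{n+1})$ has a conditional density given $\mathcal F_n$ that is bounded by $B$, then
$$
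\mathbb E\,\big|\mathbb P(T(A_{n+1})\in I_n\mid\mathcal F_n)-(1-\alpha)\big|\le C\sqrt{B\psi_n}.
$$

No contraction or ergodicity is needed, and the forecast is consistent whenever $\log(d_Z+dr)=o(n)$. The second bound is a finite-sample counterpart of the asymptotic confidence statements in [15, Section 5].

## 6 Conclusion

For encoder-decoder generators, the exponent $\beta/(2\beta+d_g)$ of Haas and Richter is the minimax exponent of distributional forecasting in the conditional Wasserstein distance. Attaining it requires neither mixing nor a bounded number of series.

Our bounds are in expectation. The estimators $\check g_n$ and $\tilde g_n$ use general Lipschitz critics, require the model parameters, and are not computationally efficient. For the class $\mathcal G$ the constants still depend on $d_Z$. We do not know whether the logarithm for large $d$ is necessary.

## Appendix A. Proofs of Section 2

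We repeatedly use that a $\beta$-Hölder ball on $[0,1]^m$ has sup-norm entropy $O(\eta^{-m/\beta})$ [26, Theorem 2.7.1].

**Proof of Lemma 2.2.** The law of $X_k$ given $(\mathcal F_{-1},Y_k)$ is a conditional expectation of its law given $(\mathcal F_0,Y_k)$. Convexity of $\bar W$ and stationarity give $\theta(k+1)\le\theta(k)$.

Let $U$ be the past up to time $0$, and let $\mu$ be the law of $(U,Y_k,X_k)$. Let $\nu$ be obtained from $\mu$ by redrawing $X_k$ from $P_{Y_k}$. Since $\bar W$ is bounded by total variation on the cube, $\theta(k)\le\mathrm{TV}(\mu,\nu)$. The law $\mu$ is within $\beta_{X,Y}(k)$ of $\mathbb P^U\otimes\mathbb P^{Y,X}$. So is $\nu$, because redrawing preserves this product and contracts total variation. ∎

**Proof of Lemma 2.3.** The encoders have a sup-norm $\eta$-net $\mathcal N_e$ with
$$
\log|\mathcal N_e|\le C\big(\eta^{-d_g/\beta}+\log(1+d_Z+d_Y)\big).
$$
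For $\mathcal G$ there is only one encoder. For $\mathcal G^c$ there are at most $(1+d_Z+d_Y)^{Dd_g}$ choices of active arguments. We cover $e_0$ and $e_1$ separately, using that $e_1$ is Lipschitz and $D/\tilde\beta\le d_g/\beta$.

Given $g=h\circ e$, let $e'\in\mathcal N_e$ approximate $e$. Let $\mathcal T$ be the image under $h$ of the centers of a partition of $[0,1]^{d_e}$ into $\lceil1/\eta\rceil^{d_e}$ equal cubes. We have $\|h(v)-h(v')\|\le C|v-v'|$. Thus $\mathcal T$ is within $C\eta$ of every value of $g$, and $|\mathcal T|\le(2/\eta)^{d_e}$.

*The case $d\le\log^2n$.* Let $\mathcal S$ contain only $S=I/(2K\sqrt d)$. Let $\mathcal N$ consist of the maps $Sh'\circ e'$, where $e'\in\mathcal N_e$ and each component of $h'$ ranges over an $\eta$-net. The entropy bound and assertions 1–3 follow.

*The case $d>\log^2n$.* Put $d_S=\lceil12\delta^{-2}(2d_e+1)\log(2/\eta)\rceil$. Let $\mathcal S$ consist of all matrices with entries $\pm1/(2K\sqrt{d_Sd})$. Then $\mathbb E_S|Sx|^2=\|x\|^2$, which gives assertion 1.

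By [2], for each $x$ the fraction of matrices with $\big||Sx|^2-\|x\|^2\big|>\delta\|x\|^2$ is at most $2e^{-d_S\delta^2/12}$. A union bound over at most $|\mathcal T|^2$ pairs gives assertion 3.

For assertion 2, take each subset of $d_g$ arguments and partition its cube into cells of side $1/\lceil\eta^{-1/\beta}\rceil$. List all centered monomials of degree less than $\beta$, restricted to these cells, as $\varphi_1,\dots,\varphi_M$. Then $M\le C\eta^{-d_g/\beta}$ and $|\varphi_l|\le1$. Taylor's theorem gives $c_l\in[-K,K]^d$ with
$$
\sup_v\Big\|h(v)-\sum_lc_l\varphi_l(v)\Big\|\le C\eta .
$$
Let $J=\lceil d_SM/\eta\rceil$ and $\Gamma=J^{-1}\mathbb Z\cap[-J,J]$. Define
$$
\mathcal N=\Big\{\sum_lu_l\,\varphi_l\circ e':\ u_l\in\Gamma^{d_S},\ e'\in\mathcal N_e\Big\}.
$$
Since $d_SM\log|\Gamma|\le C\eta^{-d_g/\beta}\log^2n$, the entropy bound holds.

Define $\gamma_S$ by rounding $Sc_l$ to a nearest point $u_l$ of $\Gamma^{d_S}$. Each coordinate $w$ of $Sc_l$ has second moment at most one. Its mean rounding error is therefore at most $J^{-1}+\mathbb E_S(|w|-J)_+\le2/J$. With assertion 1, we get pointwise
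$$
\mathbb E_S|Sg-\gamma_S|\le\Big\|h\circ e-\sum_lc_l\,\varphi_l\circ e'\Big\|+\frac{2d_SM}{J}\le C\eta .
$$

*Assertion 4, in both cases.* Let $\nu$ be the image of $P^g_y$ under a nearest-point map to $\mathcal T$. Then $\mathsf W(\nu,P_y^g)\le C\eta$. Let $B_S$ be the set of $x$ for which the inequalities in assertion 3 fail. By Fubini's theorem, $\mathbb E_SQ(B_S)\le\eta$.

For fixed $S$, lift an optimal coupling of $SQ$ and $S\nu$ to a coupling $(U,V)$ of $Q$ and $\nu$ by disintegration. Since $\|U-V\|\le1$,
$$
(1-\delta)\|U-V\|\le\rho(SU,SV)+\mathbf 1\{U\in B_S\}.
$$
Hence $(1-\delta)\mathsf W(Q,\nu)\le\mathbb E_SW_\rho(SQ,S\nu)+\eta$. By assertion 1, replacing $\nu$ with $P_y^g$ costs at most $C\eta$ on either side. ∎

## Appendix B. Error decomposition

### B.1 Exponential weights

The following lemma is standard, cf. [10, Chapter 2].

**Lemma B.1.** Let $r_1,\dots,r_n$ be $[-1,1]$-valued functions on a set of at most $e^H$ elements. Let $\pi_0$ be uniform and $\pi_t\propto\pi_{t-1}e^{\lambda r_t}$ with $\lambda>0$. Then, for every element $\gamma$,
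$$
\sum_{t=1}^nr_t(\gamma)\le\sum_{t=1}^n\langle\pi_{t-1},r_t\rangle+\frac H\lambda+\frac{n\lambda}2,\qquad|\pi_t-\pi_{t-1}|_1\le\lambda .
$$

*Proof.* By telescoping and Hoeffding's lemma,
$$
\lambda\sum_tr_t(\gamma)-H\le\sum_t\log\langle\pi_{t-1},e^{\lambda r_t}\rangle\le\lambda\sum_t\langle\pi_{t-1},r_t\rangle+\frac{n\lambda^2}2 .
$$
For the second claim, let $q_s\propto\pi_{t-1}e^{sr_t}$ for $0\le s\le\lambda$. Then $|\partial_sq_s|_1=\langle q_s,|r_t-\langle q_s,r_t\rangle|\rangle\le1$. ∎

### B.2 Conditional WGAN: basic inequality

**Proposition B.2.** In the recursion (2.3), put $\ell_t=\mathsf W(P_{Y_t},Q_t)$. For every $g\in\mathcal G^\circ$,
$$
(1-2\delta)\,\frac1n\sum_{t=1}^n\mathbb E\ell_t\le2\,\mathbb E\,\mathsf W(P_Y,P_Y^g)+C\eta+\frac{Hb}{\delta n}+\frac{1+5\Theta(b)}{b}.
$$

*Proof.* Let $o_t=\mathsf W(P_{Y_t},P^g_{Y_t})$, and take $\gamma_S$ from Lemma 2.3. Write $r_t^S=m_t^S+\xi_t^S$, where
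$$
m_t^S(\gamma)=\int f_{t,S,\gamma}(Sx)\,(P_{Y_t}-Q_t)(dx),\qquad
\xi_t^S(\gamma)=f_{t,S,\gamma}(SX_t)-\int f_{t,S,\gamma}(Sx)\,P_{Y_t}(dx).
$$

*Step 1: the gain of the candidates $\gamma_S$.* We suppress the index $Y_t$. All weights in (2.2) are positive, so each $f_{t,S,\gamma}$ attains $W_\rho(P^\gamma,SQ_t)$. Therefore
$$
\begin{aligned}
m_t^S(\gamma_S)&\ge W_\rho(P^{\gamma_S},SQ_t)-W_\rho(P^{\gamma_S},SP)\\
&\ge W_\rho(SP^g,SQ_t)-W_\rho(SP^g,SP)-2W_\rho(SP^g,P^{\gamma_S}).
\end{aligned}
$$
Average over $S$ and use assertions 1, 2 and 4 of Lemma 2.3. Since $\mathsf W(P^g,Q_t)\ge\ell_t-o_t$, we obtain
$$
\mathbb E_S\,m_t^S(\gamma_S)\ge(1-\delta)\ell_t-2o_t-C\eta. \tag{B.1}
$$

*Step 2: the weighted gain.* The law $Q_t$ minimizes the payoff in (2.2) against $f_t$. Comparing it with the admissible law $P_{Y_t}$ gives $\mathbb E_S\langle\pi^S_{[t]},m_t^S\rangle\le0$.

Moreover, $|m_t^S(\gamma)|\le W_\rho(SP_{Y_t},SQ_t)$ for all $\gamma$, and $|\pi^S_{t-1}-\pi^S_{[t]}|_1\le\lambda b=\delta$ by Lemma B.1. With Lemma 2.3(1), this yields
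$$
\mathbb E_S\langle\pi^S_{t-1},m_t^S\rangle\le\delta\ell_t. \tag{B.2}
$$

*Step 3: dependence.* Let $[t]\le s<t$, and let $w^S$ be $\mathcal F_s$-measurable vectors with $|w^S|_1\le c$ for all $S$. The function
$$
x\mapsto\mathbb E_S\sum_\gamma w^S(\gamma)f_{t,S,\gamma}(Sx)
$$
is determined by $\mathcal F_s$ and $Y_t$. By Lemma 2.3(1), it is $c$-Lipschitz for $\|\cdot\|$. Conditioning on $(\mathcal F_s,Y_t)$ and using $\mathsf W\le\bar W$ gives
$$
\big|\mathbb E\,\mathbb E_S\langle w^S,\xi_t^S\rangle\big|\le c\,\theta(t-s).
$$
Apply this to the point masses at $\gamma_S$, with $s=[t]$, and to each term of
$$
\pi_{t-1}=\pi_{[t]}+\sum_{s=[t]+1}^{t-1}(\pi_s-\pi_{s-1}).
$$
We find
$$
\mathbb E\,\mathbb E_S\big\{\langle\pi_{t-1}^S,\xi_t^S\rangle-\xi_t^S(\gamma_S)\big\}\le2\theta(t-[t])+\lambda\Theta(b). \tag{B.3}
$$
Since $b\le n$, we also have $\sum_{t\le n}\theta(t-[t])\le\lceil n/b\rceil\Theta(b)\le2n\Theta(b)/b$.

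*Step 4: summation.* Apply Lemma B.1 for each $S$ with $\gamma=\gamma_S$. Average over $S$, take expectations and insert (B.1)–(B.3). This gives
$$
\frac1n\sum_t\mathbb E\{(1-2\delta)\ell_t-2o_t\}\le C\eta+\frac H{n\lambda}+\frac\lambda2+\Big(\frac4b+\lambda\Big)\Theta(b).
$$
The claim follows from $\lambda=\delta/b$. ∎

**Proof of Theorem 4.1.** By (2.4), convexity and stationarity,
$$
\frac{\mathrm{FR}_n(\tilde g_n)}{2K}\le\frac1n\sum_t\mathbb E\,\mathsf W\big(P_{Y_{n+1}},Q^{(t)}(Y_{n+1})\big)=\frac1n\sum_t\mathbb E\ell_t .
$$
Choose $\delta=\varepsilon/8$, so that $2/(1-2\delta)\le2+\varepsilon$. Choose $\eta=(d_n/n)^{\beta/(p\beta+d_g)}\in[\frac1n,1]$. Then $(d_n\eta^{-d_g/\beta}/n)^{1/p}=\eta$, and so $\eta+(H/n)^{1/p}\le C\psi_n$.

If $H>n$, the claim follows from $\mathrm{FR}_n(\tilde g_n)\le1$ for any $b$. Otherwise take $b=\lceil(n/H)^{1/(1+a)}\rceil\le n$. By (D$_a$),
$$
\frac{Hb}{\delta n}+\frac{1+5\Theta(b)}b\le C\Big(\frac{Hb}n+b^{-a}\Big)\le C\Big(\frac Hn\Big)^{1/p}.
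$$
Proposition B.2 completes the proof. ∎

**Proof of Corollary 4.2.** Condition (D$_1$) holds by Lemma 2.2, and we may again assume $H\le n$. The function $y\mapsto\mathsf W(P_y,Q(\pi_{[t]},y))$ is $\mathcal F_{[t]}$-measurable and takes values in $[0,1]$. Replacing $Y_t$ by an independent copy thus changes $\mathbb E\ell_t$ by at most $\beta_{X,Y}(t-[t])$. The average of these errors is at most $\kappa/b\le C\psi_n$. Conclude as in the preceding proof, and use (2.1). ∎

**Proof of Corollary 5.1.** The first bound is Theorem 4.1, since $\mathbb P^{A_{n+1}|\mathcal F_n}=P_{Y_{n+1}}$.

Let $F_1$ and $F_2$ be the true and the forecast distribution functions of the statistic, and let $\Delta=\|F_1-F_2\|_\infty$. As $F_1$ is $B$-Lipschitz and $F_2$ is monotone,
$$
\frac{\Delta^2}{2B}\le\int|F_1-F_2|\le\bar W\big(P_{Y_{n+1}},P^{\tilde g_n}_{Y_{n+1}}\big).
$$
Continuity of $F_1$ gives $|F_1(F_2^{-1}(u))-u|\le\Delta$ for $u\in(0,1)$. The coverage error is thus at most $2\Delta$, and Jensen's inequality gives the claim. ∎

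## Appendix C. Entropy bounds and proofs of Section 3

**Lemma C.1.** Let $d_Y=0$ and $X_1\in\mathcal M$ almost surely, where $\mathcal M\subset\mathbb R^d$ is compact. Let $\mathcal H$ be a class of functions on $\mathcal M$ that are bounded by $L$ and $L$-Lipschitz for $\|\cdot\|$. Put $H_j=1+\log N(2^{-j},\mathcal H,\|\cdot\|_\infty)$, where $N$ is the covering number with centers in $\mathcal H$. Then
$$
\mathbb E\sup_{f\in\mathcal H}|(\hat{\mathbb P}_n-\mathbb P^X)f|\le
\begin{cases}
C\sum_{j\ge0}(2^{-j}H_j/n)^{1/p}&\text{under (D}_a),\\[2pt]
C\sum_{j\ge0}2^{-j}(H_j/n)^{1/2}&\text{if }\sum_{k\ge1}\beta_X(k)\le\kappa,
\end{cases}
$$
where $C$ depends only on $L,\kappa,a$.

*Proof.* First consider a symmetric class of at most $e^H$ functions, $H\ge1$, that are $2L$-Lipschitz and bounded by $\sigma\le L+3$. Put $\xi_t(f)=f(X_t)-\mathbb Ef(X_t)$. For $b\in\mathbb N$, apply Lemma B.1 to $r_t=\xi_t/(2\sigma)$ with $\lambda=1/b$. Setting $\pi_s=\pi_0$ for $s<0$, write
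$$
\pi_{t-1}=\pi_{t-b}+\sum_{k=1}^{b-1}(\pi_{t-k}-\pi_{t-k-1}).
$$
Conditioning as in Step 3 of Proposition B.2, and using that $\theta$ is nonincreasing, we get
$$
\mathbb E\langle\pi_{t-1},\xi_t\rangle\le2L\{\theta(b)+\Theta(b)/b\}\le4L\kappa b^{-a}.
$$
Hence the expected maximum of $|(\hat{\mathbb P}_n-\mathbb P^X)f|$ is at most $C(\sigma Hb/n+b^{-a})$. If $\sigma H\le n$, the choice $b=\lceil(n/(\sigma H))^{1/(1+a)}\rceil$ gives the bound $C(\sigma H/n)^{1/p}$. Otherwise this bound is trivial.

Under $\beta$-mixing, each $2L\theta(k)$ may be replaced by $2\sigma\beta_X(k)$. The expected maximum is then at most $C\sigma(Hb/n+1/b)$. Taking $b=\lceil(n/H)^{1/2}\rceil$ gives $C\sigma(H/n)^{1/2}$, a bound that is again trivial for $H>n$.

Finally, let $f_j$ approximate $f\in\mathcal H$ in a minimal $2^{-j}$-net, and put $f_{-1}=0$. Then $f=\sum_{j\ge0}(f_j-f_{j-1})$ uniformly. The differences at level $j$, together with their negatives, form a class as above with $\sigma=(L+3)2^{-j}$ and $H=2H_j$. Summing over $j$ proves the lemma. ∎

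**Proof of Theorem 3.1.** Write $\mathcal R_G=\mathcal R(L_g,\mathbf p_g,s_g)$. The minimizing property of $\hat g_n$ and the Lipschitz property of the critics give
$$
R_n(\hat g_n)\le\sqrt d\,\sup_{g\in\mathcal G}\inf_{g'\in\mathcal R_G}\|g-g'\|_\infty+2\sup_{f\in\mathcal D,\,g\in\mathcal R_G}\big|(\hat{\mathbb P}^Z_{n\mathcal E}-\mathbb P^Z)(f\circ g)\big|+2\sup_{f\in\mathcal D}\big|(\hat{\mathbb P}_n-\mathbb P^X)f\big| .
$$
The first two terms do not involve the observations. Under (i)–(iv), the first is $O(\phi_n^{1/2})$ by [15, Lemma B.3]. The second has expectation $O(\phi_n^{1/2}\log^{3/2}(n\mathcal E))$ by [15, Lemma B.5 and the proof of Lemma B.6], applied to the independent latent sample.

For the third term, use Lemma C.1 with $\mathcal M=[0,1]^d$. The network entropy bound [22, Lemma 5 and Remark 1] gives $H_j\lesssim(1+j)H_f$. The Lipschitz constraint gives $H_j\lesssim2^{jd}$. Interpolating,
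$$
2^{-j}H_j\lesssim(1+j)\,2^{-j(1-d\zeta)}H_f^{1-\zeta}.
$$
The series in Lemma C.1 converges because $d\zeta<1$. ∎

**Proof of Theorem 3.2.** Take $\delta=\frac12$ and $\eta=(d_n/n)^{\beta/(2\beta+d_g-2d_g/d_Z)}$. Let $g\in\mathcal G$, and let $\gamma_S,\gamma_S^*$ belong to $g,g^*$ as in Lemma 2.3. Using the critic of the pair $(\gamma_S,\gamma_S^*)$ and assertions 2 and 4, we obtain
$$
\mathsf D(P^g,\mathbb P^X)\ge\mathbb E_SW_\rho(SP^g,S\mathbb P^X)-C\eta\ge\tfrac12\mathsf W(P^g,\mathbb P^X)-C\eta .
$$
The pseudometric $\mathsf D$ is bounded by $\mathsf W$. The minimizing property of $\check g_n$ therefore yields
$$
\mathsf W(P^{\check g_n},\mathbb P^X)\le4\,\mathsf D(\hat{\mathbb P}_n,\mathbb P^X)+C\eta .
$$

Let $\mathcal M$ be the range of $g^*$, let $\mathcal T$ be its net from assertion 3, and let $\Pi:\mathcal M\to\mathcal T$ be a nearest-point map. The matrices that are not 2-Lipschitz on $\mathcal T$ contribute at most $\eta$ to $\mathsf D$. For any other $S$ and $f\in\mathcal C$, put
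$$
\bar f(x)=1\wedge\min_{v\in\mathcal T}\{f(Sv)+2\|x-v\|\}.
$$
This function is 2-Lipschitz and equals $f\circ S$ on $\mathcal T$. Thus, on $\mathcal M$,
$$
|f(Sx)-\bar f(x)|\le|S(x-\Pi x)|+C\eta .
$$
The right side does not depend on $f$, and its average over $S$ is at most $C\eta$.

For fixed $S$ there are at most $|\mathcal N|^2$ functions $\bar f$. Each $\bar f\circ g^*$ is bounded and $C$-Lipschitz on $[0,1]^{d_Z}$. Their entropies on $\mathcal M$ therefore satisfy $H_j\le C(H\wedge2^{jd_Z})$. Since $d_Z\ge3$, Lemma C.1 gives
$$
\mathbb E\,\mathsf D(\hat{\mathbb P}_n,\mathbb P^X)\le C\eta+\frac C{\sqrt n}\sum_{j\ge0}2^{-j}(H\wedge2^{jd_Z})^{1/2}\le C\eta+\frac{CH^{1/2-1/d_Z}}{\sqrt n}.
$$
As $H\le Cd_n\eta^{-d_g/\beta}$, our choice of $\eta$ makes the last term at most $C\eta$. ∎

## Appendix D. Lower bounds

Projection onto the cube does not increase the risk, so we assume that $\tilde g$ takes values in $[0,1]^d$. In all models below, $Y$ is uniform and $X$ is a multiple of $\mathbf 1=(1,\dots,1)$.

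**Proof of Theorem 4.3(i).** *Marginal laws.* Let $\sigma\in(0,\frac18]$. For $u:[0,1]^{d_Y}\to[0,\frac12]$, define
$$
g_u(z,y)=G(z_1,\sigma u(y))\,\mathbf 1,\qquad G(z,v)=z+vz(1-z).
$$
The polynomial $G$ maps $[0,1]^2$ into $[0,1]$, and all its Hölder norms are at most $30$. Hence $g_u\in\mathcal G^c$ whenever $\sigma u\in C^\beta(K)$ depends on at most $d_g$ arguments.

Let $\mu_u$ be the law of $(g_u(Z,Y),Y)$. A change of variables gives $|d\mu_u/d\mu_0-1|\le\sigma$. The coordinate average has conditional mean $\frac12+\sigma u(y)/6$, so
$$
\int\bar W(P_y^{g_u},P_y^{g_{u'}})\,dy\ge\frac\sigma6\|u-u'\|_{L^1}. \tag{D.1}
$$

*Processes.* For $a=1$, take i.i.d. observations from $\mu_u$. The Kullback–Leibler divergence of the sample from the one with $u=0$ is at most $n\sigma^2$.

For $a<1$, write $\mu_u=(1-\sigma)\mu_0+\sigma\nu_u$. Here $\nu_u$ is a probability measure with $d\nu_u/d\mu_0\le2$, and $\nu_0=\mu_0$. Add a state $*$ and put $q=(4\sigma)^{1/a}$. Let $(V_i)$ be the stationary chain that keeps its state with probability $1-q$ and otherwise draws a new state. A new state equals $*$ with probability $1-\sigma$ and has law $\nu_u$ otherwise. If $V_i=*$, let $(X_i,Y_i)$ be a fresh draw from $\mu_0$. If not, let $(X_i,Y_i)=V_i$.

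The marginal law is $\mu_u$. For a stationary Markov chain, the mixing coefficient at lag $k$ is the mean total variation distance of the $k$-step kernel from the invariant law [12]. Adjoining the independent fresh draws does not increase it. Thus $\beta_{X,Y}(k)\le2\sigma(1-q)^k$, and Lemma 2.2 gives
$$
\Theta(b)\le4\sigma(b\wedge q^{-1})\le4\sigma q^{-a}b^{1-a}=b^{1-a}.
$$
On average, $1+nq$ states are drawn for $V_1,\dots,V_{n+1}$, and each contributes divergence at most $\sigma\log2$. In both cases, therefore, the divergence of the sample is at most
$$
\sigma+4^{1/a}n\sigma^p. \tag{D.2}
$$

*Reduction to testing.* We use [25, Theorem 2.5] in the following form. Suppose that $M+1\ge3$ hypotheses are pairwise $2s$-separated, and that their divergences from the first are at most $\frac1{16}\log M$. Then, under one of them, any given estimator has error at least $s$ with probability at least $\frac14$.

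Suppose that $u_0=0,u_1,\dots,u_M$ are separated in $L^1$ by a constant and that (D.2) is at most $\frac1{16}\log M$. By (D.1), one of the models satisfies $\mathbb P(\mathcal W(\tilde g)\ge c\sigma)\ge\frac14$. For $a=1$ we have $\mathrm{FR}_n(\tilde g)=\mathbb E\,\mathcal W(\tilde g)\ge c\sigma/4$. For $a<1$, the covariate $Y_{n+1}$ is a fresh uniform draw on $\{V_{n+1}=*\}$, so
$$
\mathrm{FR}_n(\tilde g)\ge\mathbb E\big[\mathcal W(\tilde g);\,V_{n+1}=*\big]\ge c\sigma\big(\tfrac14-\sigma\big)\ge c\sigma/8 .
$$

*Two families.* Let $m=8\lceil n^{1/(p\beta+d_g)}\rceil$. Fix a smooth nonzero $\varphi$ with values in $[0,\frac12]$ and compact support in $(0,1)^{d_g}$. Consider
$$
u_\omega(y)=\sum_{l\in\{0,\dots,m-1\}^{d_g}}\omega_l\,\varphi\big(m(y_1,\dots,y_{d_g})-l\big),\qquad\omega_l\in\{0,1\}.
$$
The Varshamov–Gilbert bound [25, Lemma 2.9] provides $M\ge2^{m^{d_g}/8}$ vectors that, together with $0$, have pairwise Hamming distances at least $m^{d_g}/8$. Take $\sigma=c_0m^{-\beta}$, so that $n\sigma^p\le c_0^pm^{d_g}$. For small $c_0$, we have $\sigma u_\omega\in C^\beta(K)$ and the divergence condition holds. This gives the first term.

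For the second term, use the $M=2d_Y$ functions $y_j/2$ and $(1-y_j)/2$. Together with $0$, they are $\frac16$-separated in $L^1$. Take $\sigma=c_0(1\wedge n^{-1}\log(2d_Y))^{1/p}$. The larger of the two lower bounds is at least half their sum. ∎

**Proof of Theorem 4.3(ii).** Choose $s\in(0,1)$ with $2(1-s)>\Lambda$. Let $\chi\in C^\beta(K)$ be a nonzero $[0,1]$-valued function supported in $[0,s]$. Let $\mu$ be the law of $\chi(Z_1)\mathbf 1$, where $Z_1$ is uniform on $[0,1]$, and put $m=\int\chi>0$. If $X\sim\mu$, then
$$
\mathbb E\,\bar W(\delta_X,\mu)=\iint|\chi(z)-\chi(z')|\,dz\,dz'\ge2(1-s)m .
$$

In the first model, $X\sim\mu$ is independent of $Y$. Here $\inf_{\mathcal G^c}\mathcal W=0$. Denote the forecast risk of $\tilde g$ in this model by $R$.

For the other models, divide the range of the first coordinate of $Y$ into $N$ equal intervals, and set $X=x_l$ on the $l$-th interval. Draw the parameters $x_1,\dots,x_N$ independently from $\mu$. The generator $g=0$ shows that the average of $\inf_{\mathcal G^c}\mathcal W$ over these models is at most $m$.

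If the $n+1$ covariates fall into distinct intervals, the averaged law of $(X_i,Y_i)_{1\le i\le n+1}$ coincides with that of the first model. The complementary event has probability at most $(n+1)^2/N$. In the new models $P_{Y_{n+1}}=\delta_{X_{n+1}}$. By the triangle inequality, their average forecast risk is at least
$$
2(1-s)m-R-(n+1)^2/N .
$$
Put $c_\Lambda=(2(1-s)-\Lambda)m/3$ and take $N\ge(n+1)^2/c_\Lambda$. If $R\ge c_\Lambda$, the first model proves the claim. Otherwise the average of $\mathrm{FR}_n(\tilde g)-\Lambda\inf_{\mathcal G^c}\mathcal W$ over the other models is at least $c_\Lambda$, and one of them proves it. ∎
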